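# An Elementary Proof of Exact Recovery for Clustering from Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Chen and Xu showed that a nuclear norm constrained program recovers planted clusters from pairwise labels, under two conditions on the means and variances of the label weights. We give a short proof of their theorem from first principles. One count of words replaces both the matrix and the scalar Bernstein inequality, and one matrix certifies optimality. The same two steps prove their more general theorem on high confidence observations. Cluster sizes, sparsity and the number of clusters are unrestricted beyond the original conditions, and no logarithmic factor is lost.

## 1 Introduction

In clustering from labels, each pair of nodes carries a random label whose distribution depends on whether the two nodes share a cluster. Lim, Chen and Xu [1] convert the labels to weights and maximize the total weight over a convex relaxation of the set of clusterings. Their main result [1, Theorem 1] gives conditions for exact recovery, and their guarantees for likelihood weights and time-varying graphs follow from it. They obtain it from a more general statement [1, Theorem 6], which allows arbitrarily large weights of the correct sign.

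Their proof splits the weight matrix into four parts. Three of the parts each require a subgradient inequality, a spectral bound from the matrix Bernstein inequality, and an entrywise bound from the scalar Bernstein inequality.

We prove both theorems with two simplifications.

- **No concentration inequality is imported.** A power of a row sum and a diagonal entry of a matrix power are both sums over words in independent variables. One short count (Lemma 1) bounds them both.
- **The weight matrix is not split.** We shrink the large weights first, and then use a single certificate (Lemma 2), which remains valid when the weights are restored.

Beyond basic linear algebra, including $\langle A,B\rangle\le\|A\|\|B\|_*$, the only tool used is Markov's inequality.

Sections 2 and 3 give the model and the theorems, and Sections 4 and 5 give the proofs. Appendix A deals with conventions and boundary cases.

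### 1.1 Related work

The theorems below are due to Lim, Chen and Xu, and our comparison is with the proof in Appendix B of [1]. Their framework follows earlier work on weighted clustering [3] and is extended in the journal version [2].

The form of our certificate is standard. Up to scaling, it is the nuclear norm subgradient used in [1], and such subgradients also underlie [4, 5]. Related dual certificates for semidefinite programs appear in [6, 7, 8] and recently in [9]. The principle that helpful changes to the data preserve optimality is familiar from semirandom models [10] and is used in [1, Theorem 4]. Shrinking large weights in inverse proportion to the cluster size is also an idea from [1].

These analyses rely on a random matrix theorem for the spectral norm of the noise. In [1] it is the matrix Bernstein inequality, whose usual proof uses Lieb's concavity theorem [11]; see [12] for an elementary approach to the expected norm. We use instead a crude version of the classical trace method of Wigner and of Füredi and Komlós [13]. The resulting tail bounds are known, as are sharper ones [14]. Our point is that a very crude count already has the precision these theorems need, and that it covers the row sums as well.

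## 2 Problem setup

There are $n\ge2$ nodes, partitioned into clusters of size at least $K$. Write $C_i$ for the cluster of node $i$, and $K_i=|C_i|$. The cluster matrix has $Y^*_{ij}=1$ if $C_i=C_j$ and $Y^*_{ij}=0$ otherwise.

The labels $L_{ij}=L_{ji}\in\mathcal L$, $i\le j$, are independent. They have law $\mu$ for in-cluster pairs and law $\nu$ for cross-cluster pairs. (Appendix A covers an unobserved diagonal.) Given a weight function $w:\mathcal L\to\mathbb R$, put $W_{ij}=w(L_{ij})$ and solve

$$
\max_{Y\in\mathbb R^{n\times n}}\ \langle W,Y\rangle
\quad\text{subject to}\quad \|Y\|_*\le n,\qquad 0\le Y_{ij}\le1\ \text{ for all } i,j. \tag{1}
$$

Here $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|$ will denote the spectral norm. The matrix $Y^*$ is feasible, since it is positive semidefinite with trace $n$.

## 3 Main results

Throughout, $\beta\ge1$, $\tau=\beta\log n$ and $c=500$.

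**Theorem 1 (Main).** *Let $|w|\le b$ with $b>0$, and put $V=\max(\operatorname{Var}_\mu w,\operatorname{Var}_\nu w)$. Assume that*

$$
-\mathbb E_\nu w\ \ge\ c\,\frac{b\tau+\sqrt{K\tau\operatorname{Var}_\nu w}}{K}, \tag{2}
$$

$$
\mathbb E_\mu w\ \ge\ c\,\frac{b\tau+\sqrt{n\tau V}}{K}. \tag{3}
$$

*Then program (1) has $Y^*$ as its only maximizer, except with probability at most $n^{-\beta}$.*

Theorem 1 of [1] is the case $\beta=10$.

### 3.1 High confidence observations

In the general theorem, $b>0$ is a threshold and need not bound $w$. Define

$$
S=\{l:|w(l)|\ge b\},\qquad s=\mu(S),\qquad \tilde w=w\,\mathbf 1_{\mathcal L\setminus S},\qquad b'=\sup_l|\tilde w(l)|,
$$

and put $m=\mathbb E_\mu\tilde w$ and $\tilde V=\max(\operatorname{Var}_\mu\tilde w,\operatorname{Var}_\nu\tilde w)$. Call $W$ *consistent* if $W_{ij}(2Y^*_{ij}-1)>0$ whenever $|W_{ij}|\ge b$.

**Theorem 2.** *Assume that $b'>0$, that*

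$$
-\mathbb E_\nu\tilde w\ \ge\ c\,\frac{b'\tau+\sqrt{K\tau\operatorname{Var}_\nu\tilde w}}{K}, \tag{4}
$$

*and that either*

$$
m\ \ge\ c\,\frac{b'\tau+\sqrt{n\tau\tilde V}}{K} \tag{5}
$$

*or*

$$
s+\frac mb\ >\ c\max\left(\frac\tau K,\ s(1-s),\ \frac{n\tilde V}{Kb^2}\right). \tag{6}
$$

*Then, outside an event of probability at most $n^{-\beta}$, consistency of $W$ implies that $Y^*$ is the only maximizer of (1).*

This is Theorem 6 of [1]. We have made explicit the assumption $b'>0$ and a lower bound on $\beta$. Appendix A shows that neither can be omitted.

## 4 Proof of Theorem 1

This section establishes the counting lemma, deduces a recovery criterion from it, and checks that criterion for bounded weights.

### 4.1 Preliminaries

Let $p=\lceil\tau\rceil$. Since $\tau\ge\log2$, we have $p\le2\tau$.

Say that a finite family of random variables has *scale* $\rho>0$ if each member lies within $\rho/p$ of its mean and the variances sum to at most $\rho^2/p$. In particular, variables in $[-b,b]$ with total variance $v$ have scale $\rho$ whenever

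$$
\rho\ge4b\tau\qquad\text{and}\qquad\rho^2\ge2\tau v. \tag{7}
$$

**Lemma 1.** *Let $(\xi_a)$ be independent centered random variables indexed by a finite alphabet, and let $\mathcal A$ be a set of words of length $2p$. Suppose that after each prefix, including the empty one, the letters that can come next in a word of $\mathcal A$ index a family of scale $\rho$. Then*

$$
\sum_{a_1\cdots a_{2p}\in\mathcal A}\big|\mathbb E[\xi_{a_1}\cdots\xi_{a_{2p}}]\big|\ \le\ (2\rho)^{2p}.
$$

*Proof.* A word in which some letter occurs exactly once contributes zero. Any other word has $k\le p$ distinct letters $f_1,\dots,f_k$, listed in order of first appearance, and contributes at most

$$
(\rho/p)^{2p-2k}\prod_{r=1}^k\operatorname{Var}\xi_{f_r}.
$$

Group these words by their *pattern*, that is, by which positions hold equal letters. There are at most $\binom{2p}{k}p^{2p-k}$ patterns with $k$ letters: choose the positions of the first appearances, and then say which letter each remaining position repeats.

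For a fixed pattern, $f_1,\dots,f_{r-1}$ determine the prefix before the first appearance of $f_r$. The possible choices of $f_r$ therefore have total variance at most $\rho^2/p$. Summing over $f_k,f_{k-1},\dots,f_1$ in turn bounds the contribution of the pattern by

$$
(\rho/p)^{2p-2k}(\rho^2/p)^k=\frac{\rho^{2p}}{p^{2p-k}}.
$$

The powers of $p$ cancel, and the total is at most $\sum_k\binom{2p}{k}\rho^{2p}\le(2\rho)^{2p}$. ∎

Say that a matrix $W$ *dominates* $X$ if $W_{ij}\ge X_{ij}$ on in-cluster pairs and $W_{ij}\le X_{ij}$ on cross-cluster pairs.

**Lemma 2.** *Let $X$ be a symmetric random matrix whose entries on and above the diagonal are independent. Suppose there are $\rho,\delta>0$ such that, for every node $i$:*

*(i) row $i$ has scale $\rho$, and $\mathbb EX_{ij}\ge100\rho/K_i$ for $j\in C_i$;*

*(ii) for each cluster $C\ne C_i$, the family $(X_{ij})_{j\in C}$ has scale $\delta|C|$, and $\mathbb EX_{ij}\le-100\delta$ for $j\in C$.*

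*Then, with probability at least $1-n^{-\beta}$, $Y^*$ is the only maximizer of (1) for every $W$ that dominates $X$.*

*Proof.* Let $Z=X-\mathbb EX$. Let $P$ be the orthogonal projection that averages a vector over each cluster, so that $P_{ij}=Y^*_{ij}/K_i$, and let $Q=I-P$.

*Bounding the noise.* The entry $(Z^{2p})_{ii}$ is a sum over closed walks from $i$. Record a walk as the word of unordered pairs it traverses, loops included. A prefix determines the current node, and the next letter indexes an entry in that node's row. Lemma 1 thus gives

$$
\mathbb E\|Z\|^{2p}\le\mathbb E\operatorname{tr}Z^{2p}\le n(2\rho)^{2p}.
$$

For a cluster $C$, the power $(\sum_{j\in C}Z_{ij})^{2p}$ is a sum over all words in the alphabet $C$. By the same lemma, its mean is at most $(2\rho)^{2p}$ if $C=C_i$, and at most $(2\delta|C|)^{2p}$ otherwise.

The entry $(ZP)_{ij}$ is the average of row $i$ of $Z$ over $C_j$. Markov's inequality and a union bound therefore give

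$$
\|Z\|\le15\rho,\qquad
|(ZP)_{ij}|\le\begin{cases}15\rho/K_i,&C_i=C_j,\\ 15\delta,&C_i\ne C_j,\end{cases} \tag{8}
$$

except with probability at most $(n+n^2)(2/15)^{2p}\le n^3e^{-4p}\le n^{-\beta}$. Assume (8) from now on. The same entrywise bounds hold for $PZ$, by transposing, and for $PZP$, by averaging.

*The certificate.* Put $\lambda=15\rho$ and

$$
M=\lambda P+QZQ.
$$

The two summands act on orthogonal subspaces, so $\|M\|\le\lambda$. Also $MY^*=\lambda Y^*$. Hence every feasible $Y$ satisfies

$$
\langle M,Y\rangle\le\|M\|\,\|Y\|_*\le\lambda n=\langle M,Y^*\rangle. \tag{9}
$$

Next,

$$
X-M=\mathbb EX-\lambda P+ZP+PZ-PZP.
$$

By (8), the in-cluster entries of this matrix are at least $40\rho/K_i$, and its cross-cluster entries are at most $-55\delta$. So if $W$ dominates $X$, then $W-M$ is positive within clusters and negative across them.

For feasible $Y$, the matrix $Y^*-Y$ is nonnegative within clusters and nonpositive across them. With (9), this gives

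$$
\langle W,Y^*-Y\rangle\ \ge\ \langle W-M,Y^*-Y\rangle\ >\ 0\qquad\text{for every feasible } Y\ne Y^*. \qquad ∎
$$

### 4.2 Proof of the theorem

Apply Lemma 2 with $X=W$ and

$$
\rho=5\big(b\tau+\sqrt{n\tau V}\big),\qquad
\delta=\frac5K\Big(b\tau+\sqrt{K\tau\operatorname{Var}_\nu w}\Big).
$$

Each row has scale $\rho$ by (7), and (3) says that $\mathbb E_\mu w\ge100\rho/K$. This gives (i).

Since $|C|\ge K$, we have $\delta|C|\ge4b\tau$ and $(\delta|C|)^2\ge2\tau|C|\operatorname{Var}_\nu w$. So (7) and (2) give (ii). ∎

## 5 Proof of Theorem 2

This section handles large weights by applying Lemma 2 to a matrix in which they have been shrunk. Set

$$
X_{ij}=\tilde w(L_{ij})+t_i\,Y^*_{ij}\,\mathbf 1_S(L_{ij}),
$$

where $t_i\in[0,b]$ is a deterministic number depending only on $C_i$. If $W$ is consistent, it dominates $X$. Condition (ii) follows from (4) as in Section 4.2, with $\tilde w,b'$ in place of $w,b$. It remains to choose the $t_i$ so that (i) holds.

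Under (5), take $t_i=0$. Then (i) also follows as in Section 4.2.

Under (6), take $\rho=K(m+sb)/100$. Condition (6) becomes

$$
\rho>5\max\big(b\tau,\ Kbs(1-s),\ n\tilde V/b\big).
$$

Multiplying the first of these three bounds by each of the other two gives

$$
\rho^2>25\,\tau\max\big(Kb^2s(1-s),\ n\tilde V\big). \tag{10}
$$

Let $u=0$ if $m\ge0$, and $u=-m/s$ otherwise. Since $m+sb>0$, this is well defined, with $0\le u\le b$ and $m+su\ge0$. We claim that

$$
u^2s(1-s)\le\tilde V. \tag{11}
$$

Only $m<0$ needs checking. In that case (6) forces $1-s<1/c$, so $1-s\le s^2$ and $u^2s(1-s)\le sm^2$. Moreover $sm^2\le\operatorname{Var}_\mu\tilde w$, because $\tilde w$ vanishes on $S$. This proves (11).

Now put $\theta_i=K/K_i\le1$ and $t_i=\theta_ib+(1-\theta_i)u$. For $j\in C_i$,

$$
\mathbb EX_{ij}=\theta_i(m+sb)+(1-\theta_i)(m+su)\ \ge\ 100\rho/K_i.
$$

The variance of a sum of three terms is at most three times the sum of their variances, so (11) gives

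$$
\operatorname{Var}X_{ij}\le6\tilde V+3\theta_i^2b^2s(1-s).
$$

Cross-cluster entries have variance at most $\tilde V$, and $K_i\theta_i^2\le K$. Each row therefore has total variance $v\le6n\tilde V+3Kb^2s(1-s)$, and (10) gives $\rho^2\ge2\tau v$. Also $|X_{ij}|\le b$ and $\rho\ge4b\tau$. By (7), condition (i) holds, and Lemma 2 completes the proof. ∎

The number $u$ is needed only when $m<0$. Condition (6) permits this case, although the last step of display (29) in [1] uses $m\ge0$ when the cluster sizes differ.

## Appendix A: Conventions and boundary cases

The proofs above do not depend on this appendix.

**Unobserved diagonal.** Both theorems remain true if $W_{ii}=0$ for all $i$. Draw artificial diagonal labels from $\mu$ to define $X$, and replace $M$ by

$$
M'=M+2\lambda P-\lambda I=2\lambda P+Q(Z-\lambda I)Q.
$$

Then (9) holds for $M'$ with $2\lambda$ in place of $\lambda$. Cross-cluster entries are unchanged, while within clusters

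$$
(X-M')_{ij}\ge10\rho/K_i+\lambda\mathbf 1_{\{i=j\}}.
$$

In each application $|X_{ii}|\le\rho$, so $M'_{ii}<0=W_{ii}$. Thus $W-M'$ has the required signs.

**Hard constraints.** A weight of $+\infty$ or $-\infty$ stands for the constraint $Y_{ij}=1$ or $Y_{ij}=0$. Replace it by $b$ or $-b$ and apply Theorem 2. If the constraints are consistent, restoring them keeps $Y^*$ feasible and makes the replaced terms constant. So $Y^*$ remains the only maximizer.

**The assumption $b'>0$.** Take two equal clusters, with every in-cluster weight equal to $b$ and every cross-cluster weight zero. Then $b'=0$, and (4) and (6) hold for large $n$. However, the all-ones matrix is feasible and ties with $Y^*$.

**Small $\beta$.** For fixed $\beta\in(0,1)$, the case $\beta=1$ yields both theorems with $c/\beta$ in place of $c$. No constant works for all $\beta>0$. To see this, take singleton clusters, diagonal weights $1$, and off-diagonal weights equal to $1$ with probability $1/3$ and $-1$ otherwise. With $\tau=n^{-2}$, conditions (2) and (3) hold for large $n$. Any positive off-diagonal weight makes it profitable to merge two nodes. Recovery therefore has probability at most $(2/3)^{\binom n2}$, which is eventually less than $1-e^{-\tau}=1-n^{-\beta}$.
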